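# Training Resolution of Neural Operators: Orthogonal Bases, Irregular Domains, and a Sharp Law for Super-Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural operators (NOs) are trained on few points per function and then used at higher resolution. How many points are needed, and how does the answer depend on the orthogonal basis in the kernel? Known bounds assume smooth data and require polynomially many points in $1/\varepsilon$ for a super-resolution gap $\varepsilon$. We determine the minimum, up to constant factors, for every basis, domain and depth. For a tanh NO with $D$ layers and bounded data, it is $\Theta(\lambda_D^2\log(1/\varepsilon))$ as $\varepsilon\to0$, where $\lambda_D$ is a Lebesgue constant of the basis. We also obtain: (1) explicit random grids that attain this law for the standard bases, (2) the same threshold for arbitrary learning algorithms, and (3) sharp separations between bases. With $K$ modes, $\lambda_D^2$ has order $(\log K)^{2D}$ for Haar wavelets, $K$ for Fourier bases and Laplace eigenfunctions, $K^{1+1/d}$ for polynomials on a ball, and $K^2$ for Legendre polynomials on a cube.

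## 1 Introduction

A layer of an NO expands its input in $K$ orthogonal functions, transforms the coefficients, adds a pointwise linear term, and applies an activation. Fourier [2], wavelet [3] and polynomial bases are all in use. The parameters do not refer to a grid, so a model trained on a coarse grid can be evaluated on a fine one. This super-resolution sometimes succeeds and sometimes fails [4].

The paper [1] places these models in one framework, extends them to irregular domains, and asks how the basis and the grid should be chosen. Its Theorem 3.3 bounds the gap between the coarse-grid loss and the continuum loss by an integration error plus an interpolation error. This bound and later ones [5, 6] need smooth data and decay polynomially in the grid size. They do not identify the best grid or the number of points that a given basis requires. Counting coefficients suggests about $K$ points for every basis.

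In this paper, we show that the requirement is governed by a different quantity: the largest factor $\lambda_D$ by which $D$ layers can amplify a bounded perturbation at one point. Each digit of accuracy costs about $\lambda_D^2$ points, without any smoothness assumption. The count $K$ is wrong in both directions. Wavelet NOs can be trained on exponentially fewer points per function than they have modes. Legendre NOs need quadratically many, however the points are placed.

## 2 Preliminary

### 2.1 Notation & Problem Definition

**Notation**. The domain $(\Omega,\nu)$ is a standard non-atomic probability space, such as a bounded domain in $\mathbb R^d$ with normalized volume. The functions $\phi_1,\dots,\phi_K$ are real, bounded and orthonormal. We delete a null set so that suprema and essential suprema agree on their span, and write
$$\Phi=(\phi_1,\dots,\phi_K)^\top,\qquad \kappa=\sup_x|\Phi(x)|^2\ge K .$$
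Constants $c,C>0$ depend only on the quantities $D,h,b,\sigma$ of Section 2.2. A constant $C_\Phi$ may also depend on the basis.

**Problem Definition**. Inputs $f:\Omega\to[-1,1]^h$ follow an unknown distribution $\mathcal D$, and labels are $g=\mathcal G(f):\Omega\to[-1,1]$. Both are only assumed measurable. For a model $\mathcal G_\theta$, the continuum loss and the super-resolution test loss are
$$\ell(\theta;f,g)=\int(\mathcal G_\theta(f)-g)^2\,d\nu,\qquad L_{\rm sr}(\mathcal G_\theta)=\mathbb E_{f\sim\mathcal D}\,\ell(\theta;f,\mathcal G(f)).$$

An *$N$-point loss* is a randomized procedure that, given $\theta$, reads $(f,g)$ at no more than $N$ points and returns a number $\hat\ell$. Its *gap* and *second moment* are
$$\sup_{\theta,f,g}|\mathbb E\hat\ell-\ell|\qquad\text{and}\qquad\sup_{\theta,f,g}\mathbb E\hat\ell^{\,2}.$$
Every integration scheme gives an $N$-point loss, and its gap is the worst case of the super-resolution error studied in [1]. The grid is *oblivious* if it is drawn without looking at $\theta$, $f$ or $g$. Such a grid is drawn once for each training function and serves all parameters.

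The *training resolution* $N^*(\varepsilon)$ is the least $N$ admitting an $N$-point loss with gap at most $\varepsilon$ and second moment at most $\varepsilon^{-2}$. Our constructions have much smaller second moments than this definition allows.

### 2.2 Neural Operators and Their Bases

**Overall Model**. Following [1], set $u_0=f$ and, for $l=1,\dots,D$,
$$a_l(x)=\int k_l(x,y)u_{l-1}(y)\,d\nu(y)+W_lu_{l-1}(x),\qquad u_l=\sigma(a_l),\qquad \mathcal G_\theta(f)=q\cdot u_D. \tag{1}$$
Here $k_l(x,y)=\sum_iB_{l,i}\phi_i(x)\phi_i(y)$. The $h\times h$ matrices $B_{l,i},W_l$ and the vector $q$ have spectral norm at most $b$, where $b\ge1$.

**Nonlinear Activation**. We take $\sigma=\tanh$ and $h\ge D+2$. The upper bounds hold for every $h$, and use only that, for some $r\in(0,1]$ and some complex measure $\varpi$,
$$|\sigma|\le1\ \text{on }\mathbb R,\qquad \sigma'(a)=\int e^{i\omega a}\,d\varpi(\omega),\qquad \int e^{4r|\omega|}\,d|\varpi|<\infty. \tag{2}$$
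They therefore also cover the sigmoid, erf and sine activations.

**Chain Lebesgue Constant**. Let $\mathcal T$ consist of the multipliers $Tu=\sum_it_i\langle u,\phi_i\rangle\phi_i$ with $t_i\in[-1,1]$. Define
$$\lambda_l=\sup\big\|T_l\,1_{S_{l-1}}T_{l-1}\cdots1_{S_1}T_1\big\|_{L^\infty\to L^\infty}, \tag{3}$$
where $T_j\in\mathcal T$ and $1_{S_j}$ is multiplication by the indicator of a measurable set. The indicators model activations that pass a signal on part of the domain. Every such chain is an $L^2$ contraction into the span of the basis, and
$$1\le\lambda_1\le\dots\le\lambda_D\le\min\{\lambda_1^D,\sqrt\kappa\}.$$

## 3 Theory

### 3.1 Super-resolution Error

**Theorem 3.1.** *(Resolution law) For every domain, basis and depth, and all sufficiently small $\varepsilon$,*
$$c\,\lambda_D^2\log(1/\varepsilon)\ \le\ N^*(\varepsilon)\ \le\ C\,\lambda_D^2\log(1/\varepsilon).$$
*The lower bound holds for $\varepsilon\le\min\{c,m^2\}$, where*
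$$m=\inf_{0\ne A\in\operatorname{span}\Phi}\nu\{|A|\ge\tfrac23\|A\|_\infty\}.$$
*The upper bound is attained on an oblivious grid, with second moment at most $(\log(1/\varepsilon))^{C_\Phi}$.*

The number $m$ is positive by compactness. The lower bound allows the points to be chosen adaptively and to depend on $\theta$. The proofs are in the Appendix.

The range of $\varepsilon$ in the upper bound depends on the basis and can be very small. The next two constructions have no such restriction.

**Theorem 3.2.** *(Branching grids) There is an oblivious grid of random size $N'$, with $\mathbb E\exp(cN'/\lambda_1^{2D})\le2$, carrying a loss with gap zero and second moment at most $C$. For every $N$, truncating it gives an $N$-point loss with second moment at most $C$ and gap at most $C\exp(-cN/\lambda_1^{2D})$.*

**Theorem 3.3.** *(Independent grids) On $N$ independent points drawn from $\nu$, there is a loss bounded by $C$ with gap at most $C\kappa\exp(-cN/\kappa)$.*

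### 3.2 Generalization of NOs

The same threshold governs learning itself. An *$N$-point learner* receives $n$ independent training pairs, reads each at no more than $N$ points, and returns any operator $F$. Its excess risk is $L_{\rm sr}(F)-\inf_\theta L_{\rm sr}(\mathcal G_\theta)$.

**Theorem 3.4.** *(Learning threshold)*

*(a) Suppose an oblivious $N$-point loss has gap at most $n^{-1/2}$ and second moment at most $R^2$, with $R\ge1$ and $n\ge2$. Then some $N$-point learner has excess risk at most $CR\sqrt{K\log n/n}$ with probability at least $1-1/n$, for all $\mathcal D$ and $\mathcal G$.*

*(b) For every $\alpha>0$ there are $c_\alpha,n_\alpha>0$, depending only on $\alpha$ and $D$, with the following property. If $n\ge n_\alpha$ and $N\le c_\alpha\lambda_D^2\log n$, then every $N$-point learner has excess risk at least $m^2n^{-\alpha}$ with probability at least $1/3$, for some $\mathcal D$ and $\mathcal G$.*

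Thus $C\lambda_D^2\log n$ points per function give the rate $n^{-1/2+o(1)}$. With $o(\lambda_D^2\log n)$ points, no polynomial rate is possible.

### 3.3 Comparison of Orthogonal Bases

**Theorem 3.5.** *(Separation of bases) The orders in Table 1 hold for $K\ge2$ and $\varepsilon\le cK^{-C}$, and are attained with second moment at most $C$. Here the constants may also depend on the domain.*

Table 1: Training resolution with $K$ modes and $D$ layers.

| Basis | Domain | Order of $\lambda_D^2$ and of $N^*(\varepsilon)/\log(1/\varepsilon)$ |
|---|---|---|
| Haar wavelets | any | $(\log K)^{2D}$ |
| Fourier, frequencies in a centered cube | torus | $K$ |
| First $K$ Dirichlet eigenfunctions | any bounded open set | $K$ |
| Polynomials of bounded total degree, orthogonalized in order of degree | ball in $\mathbb R^d$ | $K^{1+1/d}$ |
| Tensor Legendre polynomials | cube | $K^2$ |

## 4 Implication and Application of the Theory

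**Choice of Orthogonal Basis**. The basis affects the cost of sampling as well as expressiveness. At accuracy $\varepsilon=K^{-C}$, a Haar NO needs about $(\log K)^{2D+1}$ points per function, a Fourier NO about $K\log K$, and a Legendre NO about $K^2\log K$. For the Fourier and polynomial bases, depth changes only the constant. For Haar wavelets, each layer costs a further factor $(\log K)^2$.

**Choice of Grid**. Independent uniform points are optimal for the last four rows of Table 1. In particular, clustering points near the boundary cannot remove the factor $K^2$ for Legendre NOs. For wavelets, the optimal construction is a random tree that places points near earlier points at all scales. Its sampling densities come from a convex program, which is available for every basis. Accurate integration and a dense grid, the two sufficient conditions in [1], are therefore not necessary.

**Irregular Domains**. An irregular boundary need not raise the order of the training resolution. Dirichlet eigenfunctions match the Fourier order on every bounded domain. Haar bases, built by repeatedly halving the domain into parts of equal volume, are also available everywhere. Polynomial bases are sensitive to geometry, as the ball and the cube show.

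## 5 Related Work

**Super-Resolution of NOs**. Besides [1], the closest work is that of Subedi and Tewari [5]. They prove that super-resolution from one fixed grid can fail without regularity, and bound the extrapolation error by order $N^{-2s/d}$ for $s$-Hölder outputs. Lanthaler, Stuart and Trautner [6] prove algebraic discretization rates for Fourier NOs. Our grids vary between training functions, which avoids the obstruction in [5]. We know of no earlier matching bounds in terms of the basis.

**Sampling for Orthogonal Bases**. Least squares in a $K$-dimensional space is stable with about $\kappa\log K$ independent points [7]. Weighted sampling reduces this to $K\log K$ for every basis [8]. Table 1 shows that no such basis-independent answer exists for NOs.

**Estimation of Nonlinear Functionals**. Several of our tools come from this literature.

- Theorem 3.1 combines Taylor expansion and sample splitting [9, 10] with Smolyak's construction [11]. Its lower bound uses moment matching, as in [12]. A link between analyticity and logarithmic sample size appears in [13].
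- Theorem 3.2 uses the Poisson estimator [14], random truncation [15] and Grothendieck's inequality [16].
- Theorem 3.3 uses complex randomization to cancel bias, an idea going back to Stefanski [17], and a martingale in the spirit of [18]. Our contribution there is the sensitivity estimate that keeps the cost linear in $\kappa$ at every depth.

## 6 Conclusion

The training resolution of an NO is determined by the square of the chain Lebesgue constant of its basis. The result is a worst-case statement over bounded data, and the target need not belong to the model class. Smooth or realizable problems may need fewer points. We assume exact point values and do not cover ReLU or GELU. The constants grow quickly with depth, and the constructions have not been tested numerically.

## A Proof of Theory

For a complex measure $\mu$, a superscript $\mu$ denotes the network (1) with $d\nu$ replaced by $d\mu$. We put $\ell(\mu)=\int(q\cdot u_D^\mu-g)^2d\mu$. Two facts are used repeatedly.

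**(F1)** By (2), $\sigma$ is holomorphic for $|\operatorname{Im}z|<4r$. It and each of its derivatives are bounded for $|\operatorname{Im}z|\le2r$.

**(F2)** If the indicators in (3) are replaced by complex functions bounded by $1$, the chain has norm at most $4^l\lambda_l$. This holds because every $[0,1]$-valued function is an average of indicators.

### A.1 Proof of Theorem 3.1: Lower Bound

**Step 1: A network that realizes a chain.** Let $\Gamma$ be a large constant depending on $D$. Choose $l\le D$ maximizing $\lambda_l/\Gamma^l$, and put $\lambda=\lambda_l$. Then $\lambda\ge\Gamma^{-D}\lambda_D$, and $\lambda_j\le\lambda/\Gamma$ for $j<l$. Choose a chain and a function $s:\Omega\to\{\pm1\}$ such that
$$A=T_l1_{S_{l-1}}\cdots1_{S_1}T_1s$$
has $\|A\|_\infty\ge3\lambda/4$. The set $E=\{|A|\ge\lambda/2\}$ has measure at least $m$.

Split $\Omega$ into $M$ cells of equal measure. Let $\xi$ be constant on each cell, with independent $\pm1$ values of mean $p$. The input is
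$$f_p=(s\xi,0,0,1_{S_1},\dots,1_{S_{l-1}},0,\dots).$$

The first $D-l$ layers have $B=0$ and $W=I$. They multiply this input by a constant $\tau>0$. In the $j$th remaining layer, the kernel writes a function $z_j$ to each of the first three channels, starting with $z_1=\frac\tau2T_1(s\xi)$. For $j<l$, the matrix $W$ carries the later indicator channels forward and adds $(1,-1,0)/2$ times the $j$th one to the first three channels. Their preactivations are then
$$z_j+\tau_j1_{S_j},\qquad z_j-\tau_j1_{S_j},\qquad z_j,$$
for a constant $\tau_j>0$. The next kernel applies $T_{j+1}$ to the combination of their activations with weights $(1,1,-2)/5$. All matrices have norm at most $1$, and
$$z_{j+1}=T_{j+1}\big(1_{S_j}G_j(z_j)\big),\qquad G_j(z)=\tfrac15\big(\tanh(z+\tau_j)+\tanh(z-\tau_j)-2\tanh z\big).$$

With $q=e_1$, the output is $\tanh z_l$. As $M\to\infty$, $T_1(s\xi)$ tends to $pT_1s$ uniformly, in probability. From now on $z_j$ denotes the limit, and $v_p=\tanh z_l$.

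**Step 2: A pole at distance $O(1/\lambda)$.** We have $G_j(0)=0$ and $G_j'(0)=-\frac25\tanh^2\tau_j$. Put $\gamma=\frac\tau2\prod_{j<l}G_j'(0)$, so that $c\le|\gamma|\le1$. Let $t=\gamma\lambda p$ be complex with $|t|\le20$, and write $G_j(z_j)=G_j'(0)z_j(1+e_j)$.

By (F2) and induction on $j<l$, we have $\|z_j\|_\infty\le C|p|\lambda_j\le C/\Gamma$ and $\|e_j\|_\infty\le C/\Gamma$. Expanding the factors $1+e_j$ and using (F2) again gives, for large $\Gamma$,
$$|z_l(x)-tA(x)/\lambda|\le|t|/100 .$$

Fix $x\in E$ and write $z(t)=z_l(x)$. By Rouché's theorem, $z(t_*)=i\pi/2$ for some $|t_*|<4$. Also $|\tanh z(t)|\le\tan1.01<2$ for $|t|\le1$.

**Step 3: A signed measure that detects the pole.** Fix an integer $J\ge60$. Put $p_i=i/(6J\lambda)$ and $t_i=\gamma\lambda p_i$ for $0\le i\le3J$, so that $|t_i|\le1/2$. Let $d_j(x)$ be the divided difference of $\tanh z$ at $t_0,\dots,t_j$. Cauchy's formula gives $|d_j|\le4\cdot2^j$.

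Let $P$ be the polynomial interpolating $\tanh z$ at all the nodes. The function $P\cosh z-\sinh z$ vanishes at the nodes and has modulus $1$ at $t_*$. Divide it by $\prod_i(t-t_i)$ and apply the maximum principle. Its maximum on $|t|=20$ is then at least $(19.5/4.5)^{3J}\ge64^J$. On that circle $|\cosh z|,|\sinh z|\le e^{21}$, so Newton's formula for $P$ gives
$$1+\sum_{j\le3J}|d_j|\,21^j\ge e^{-21}64^J .$$
The terms with $j<J$ sum to at most $42^J$. Hence $\sum_{j=J}^{3J}|d_j(x)|\ge21^{-3J}$ on $E$, and some $j\in[J,3J]$ satisfies $\int_E|d_j|\,d\nu\ge m\,21^{-3J}/(3J)$. Define
$$\eta=2^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji\delta_{p_i},\qquad g_0(x)=1_E(x)\operatorname{sign}\int v_p(x)\,d\eta(p).$$

The measure $\eta$ has total variation $1$ and annihilates polynomials of degree less than $J$. On $E$ we have $\int v_p\,d\eta=j!\,(\gamma/12J)^jd_j$. Since $j!\ge(J/e)^j$,
$$\beta:=\iint v_p\,g_0\,d\nu\,d\eta(p)\ \ge\ m\,C_1^{-J}, \tag{4}$$
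where $C_1>1$ depends only on $D$.

**Step 4: Few points cannot detect $\eta$.** A procedure that reads $N$ values of $f_p$ visits at most $N$ cells. Assign signs to the cells in order of first visit. The procedure, even if adaptive, can then be simulated from $N$ independent signs of mean $p$.

These signs have density $\prod_k(1+p\xi_k)$ with respect to the uniform measure. Put $w(\xi)=\int\prod_k(1+p\xi_k)\,d\eta(p)$. If $N\le\lambda^2J$, orthogonality of the monomials in $\xi$ gives
$$\|w\|_2^2=\sum_k\binom Nk\Big(\int p^kd\eta\Big)^2\le\sum_{k\ge J}\frac{(N/\lambda^2)^k}{k!}\le\Big(\frac{eN}{\lambda^2J}\Big)^J. \tag{5}$$

Now take an $N$-point loss with gap at most $\varepsilon$ and second moment at most $\varepsilon^{-2}$. Let $Q(\xi)$ be one quarter of the difference of its conditional means for the labels $-g_0$ and $g_0$. The second moment bound at $p=0$ gives $\|Q\|_2\le1/(2\varepsilon)$.

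Since $(v+g_0)^2-(v-g_0)^2=4vg_0$, the mean of $Q$ under $p$ is within $\varepsilon/2+o(1)$ of $\int v_pg_0\,d\nu$. Integrating against $\eta$ and letting $M\to\infty$ gives
$$\beta\le\varepsilon/2+\|w\|_2/(2\varepsilon).$$

Choose $J=\lfloor\log(1/\varepsilon)/(4\log C_1)\rfloor$. Then (4) and $m\ge\sqrt\varepsilon$ give $\beta\ge\varepsilon^{3/4}$. If $N\le c\lambda_D^2\log(1/\varepsilon)$ with $c$ small, then (5) gives $\|w\|_2\le\varepsilon^2$. Hence $\varepsilon^{3/4}\le\varepsilon$, a contradiction. $\square$

### A.2 Proof of Theorem 3.1: Upper Bound

Write $z_l^\mu(x)=\int k_l(x,y)u_{l-1}^\mu(y)\,d\mu(y)$. Then $u_l^\mu(x)=\Psi_l(f(x),z_1^\mu(x),\dots,z_l^\mu(x))$, where
$$\Psi_0(t)=t,\qquad \Psi_l=\sigma(z_l+W_l\Psi_{l-1}).$$
By (F1), there is a constant $r_0>0$ such that $\Psi_l$ is holomorphic in $z$ on the convex set where all $|\operatorname{Im}z_j|\le r_0$. On this set, $\Psi_l$, its first derivatives in $z$, and its derivatives in $t$ up to order $h$ are bounded by $C$.

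Up to a null set, split $\Omega$ into finitely many cells $\Omega_1,\dots,\Omega_M$ of positive measure, on each of which $\Phi$ varies by at most $\delta=c/(\lambda_D\kappa^{3/2})$. For measures $\mu_i$ on $\Omega_i$, put
$$F(\mu_1,\dots,\mu_M)=\ell\Big(\sum_i\nu(\Omega_i)\mu_i\Big).$$
We estimate $F(\nu_1,\dots,\nu_M)$ from samples of arbitrary probability measures $\nu_i$ on the cells. The theorem is the case $\nu_i=\nu(\cdot\mid\Omega_i)$.

It suffices to prove uniform bounds for finitely supported $\nu_i$. Indeed, our estimator is a bounded measurable function of finitely many points. Its moments, and also $F$, therefore converge when general $\nu_i$ are approximated by large empirical measures. Below, all measures on $\Omega_i$ are supported on the finite support of $\nu_i$.

For such a measure $\xi$, let $|\xi|_*$ be the supremum of $|\int\psi(f)\,d\xi|$ over the unit ball of the Sobolev space $H^h((-1,1)^h)$. This is a Hilbert seminorm, and $|\delta_y|_*\le C$ by Sobolev embedding. For a large constant $\Gamma$, set
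$$\|\xi\|=\Gamma\lambda_D|\xi|_*+|\xi|(\Omega)/200 .$$
Let $\mathcal U_i$ be the set of complex measures at distance less than $1$ from some probability measure on the cell.

**Lemma A.1.** *$F$ is holomorphic and bounded by $C$ on $\prod_i\mathcal U_i$.*

*Proof.* Let $\|\mu_i-\pi_i\|<1$, where the $\pi_i$ are probability measures. Form the mixtures $\mu$ and $\pi$ with weights $\nu(\Omega_i)$. The functions $z_l^\pi$ are real and $|\mu|(\Omega)\le201$. It therefore suffices to show that $d_l=z_l^\mu-z_l^\pi$ satisfies $\|d_l\|_\infty\le r_0/2$.

Suppose this holds before layer $l$. Each $z_j^\mu$ with $j\le l$ lies in the span of $\Phi$, with coefficient norm at most $C\sqrt\kappa$. It thus varies by at most $C\sqrt\kappa\,\delta$ on a cell. The same holds for $z_j^\pi$ and for $k_l(x,\cdot)$, and $\|k_l\|\le b\kappa$. Fixing $x_i\in\Omega_i$, we get
$$z_l^\mu(x)=\sum_i\nu(\Omega_i)k_l(x,x_i)\int\Psi_{l-1}\big(f(y),z^\mu(x_i)\big)\,d\mu_i(y)+O(\kappa^{3/2}\delta),$$
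and likewise for $\pi$.

In the inner integral, first replace $\mu_i$ by $\pi_i$. This changes it by at most $C|\mu_i-\pi_i|_*\le C/(\Gamma\lambda_D)$. Then replace $z^\mu(x_i)$ by $z^\pi(x_i)$, integrating the derivative along the segment between them. Converting the sum over cells back to an integral yields
$$d_l(x)=\int k_l(x,y)\Big[e_l(y)+\sum_{j<l}H_{lj}(y)d_j(y)\Big]d\nu(y)+O(\kappa^{3/2}\delta),$$
with $|e_l|\le C/(\Gamma\lambda_D)$ and $\|H_{lj}\|\le C$.

Unroll this recursion and expand it over channels. There are at most $C$ terms, each a chain with bounded multipliers applied to some $e_j$ or to an error term. By (F2),
$$\|d_l\|_\infty\le C/\Gamma+C\lambda_D\kappa^{3/2}\delta\le r_0/2 .\qquad\square$$

**Lemma A.2.** *For each cell and each $k\ge0$, there is a random linear functional $E_k$, using at most $C\lambda_D^2(k+1)$ independent points from $\nu_i$, with the following property. For every holomorphic $H$ bounded by $1$ on $\mathcal U_i$,*
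$$|E_kH|\le Z_k,\qquad|\mathbb E\,E_kH-H(\nu_i)|\le2^{-k},$$
*where $Z_k$ does not depend on $H$ and $\mathbb EZ_k^2\le4$.*

*Proof.* Draw $2k+1$ blocks of $\lceil C\lambda_D^2\rceil$ points. Let $\pi$ be the empirical measure of $k+1$ blocks together, and let $\pi_1,\dots,\pi_k$ be those of the other blocks. Define
$$E_kH=\sum_{j=0}^k\frac1{j!}H^{(j)}(\pi)[\pi_1-\pi,\dots,\pi_j-\pi].$$

The mean of $n$ independent centered Hilbert-valued variables bounded by $1$ has $L^p$ norm at most $C\sqrt{p/n}$ for $p\ge2$ [19]. So, for a large enough block size, $\rho=\|\pi-\nu_i\|$ has $L^{2k+2}$ norm at most $1/50$. Likewise, each $\rho_j=\|\pi_j-\nu_i\|$ has $L^2$ norm at most $1/50$.

By Cauchy's estimate and polarization, the multilinear form $H^{(j)}(\pi)/j!$ has norm at most $j^j/j!\le e^j$. We may thus take $Z_k=\sum_{j\le k}e^j\prod_{s\le j}(\rho+\rho_s)$. Conditioning on $\pi$ shows that $\|Z_k\|_2\le\sum_j(e/25)^j\le2$.

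Given $\pi$, the mean of $E_kH$ is the degree-$k$ Taylor polynomial of $z\mapsto H(\pi+z(\nu_i-\pi))$, evaluated at $z=1$. The $j$th coefficient has modulus at most $\rho^j$. Treating $\rho\le1/2$ and $\rho>1/2$ separately bounds the error by $(k+2)(2\rho)^{k+1}$. Its expectation is at most $(k+2)25^{-k-1}\le2^{-k}$. $\square$

*Proof of the upper bound.* In cell $i$, put $\Delta_k^i=E_k-E_{k-1}$, with $E_{-1}=0$. Use independent samples in different cells. For $\alpha\in\mathbb N_0^M$, let
$$Y_\alpha=(\Delta^1_{\alpha_1}\otimes\dots\otimes\Delta^M_{\alpha_M})F .$$
This real number is computed from at most $C\lambda_D^2(|\alpha|+M)$ point values. Applying Lemma A.2 one variable at a time gives
$$\|Y_\alpha\|_2\le C_\Phi,\qquad|\mathbb EY_\alpha|\le C_\Phi2^{-|\alpha|},\qquad\sum_\alpha\mathbb EY_\alpha=F(\nu_1,\dots,\nu_M).$$

Let $J=\lceil3\log(1/\varepsilon)\rceil$ and $I=\{\alpha:|\alpha|\le J\}$. Draw $\alpha$ uniformly from $I$ and return $|I|\,Y_\alpha$. For small $\varepsilon$, the gap is at most $C_\Phi(2/3)^J\le\varepsilon$, and the number of points is at most $C\lambda_D^2\log(1/\varepsilon)$. The second moment is at most $C_\Phi(J+1)^{2M}$. The grid is oblivious. $\square$

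### A.3 Proof of Theorem 3.2

**Lemma A.3.** *For each $x$ there is a positive probability density $\rho_x$ such that, for all $t\in[-1,1]^K$,*
$$\int\Big(\sum_it_i\phi_i(x)\phi_i(y)\Big)^2\frac{d\nu(y)}{\rho_x(y)}\le9\lambda_1^2 .$$

*Proof.* Put $\psi_i(y)=\phi_i(x)\phi_i(y)$. Maximize the concave function
$$\mathcal F(Q)=\int(1+\psi^\top Q\psi)^{1/2}d\nu$$
over positive semidefinite $Q$ with diagonal entries at most $1$. A maximizer $Q_x$ can be chosen measurably in $x$.

Such a $Q$ is the Gram matrix of vectors $e_i$ of norm at most $1$. Grothendieck's inequality [16] states that, for such vectors,
$$\int\Big|\sum_i\psi_ie_i\Big|\,d\nu\le2\max_{t\in\{\pm1\}^K}\int|t\cdot\psi|\,d\nu .$$
The right side is at most $2\lambda_1$, so $\mathcal F(Q_x)\le3\lambda_1$.

Set $\rho_x=(1+\psi^\top Q_x\psi)^{1/2}/\mathcal F(Q_x)$. The derivative of $\mathcal F$ at $Q_x$ toward $tt^\top$ is nonpositive. Therefore
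$$\int\frac{(t\cdot\psi)^2}{\rho_x}\,d\nu\le\int\frac{\psi^\top Q_x\psi}{\rho_x}\,d\nu\le\mathcal F(Q_x)^2.\qquad\square$$

*Proof of Theorem 3.2.* We construct real estimators $U_l(x)$ with mean $u_l(x)$ and second moment at most $C$. Start with $U_0(x)=f(x)$.

Draw $y$ from $\rho_x$. Using fresh independent estimators from the previous layer, form
$$A=k_l(x,y)U_{l-1}(y)/\rho_x(y)+W_lU_{l-1}(x).$$
Then $\mathbb EA=a_l(x)$. Lemma A.3, applied to each entry of $k_l$, gives $\mathbb E|A|^2\le V:=C\lambda_1^2$.

Put $\Lambda=V/r$. Draw $k\ge1$ with probability $p_k=(e^r-1)e^{-rk}$. Then draw $J\sim\text{Poisson}(k\Lambda)$ and independent copies $A_1,\dots,A_J$. In each channel, whose mean we call $a$, define
$$Z(\omega)=\prod_{j\le J}\Big(1+\frac{i\omega A_j}{k\Lambda}\Big),\qquad Y_k=\int_{k-1\le|\omega|<k}\frac{Z(\omega)-1}{i\omega}\,d\varpi(\omega).$$

Given $k$, the Poisson generating function gives $\mathbb EZ=e^{i\omega a}$ and $\mathbb E|Z|^2\le e^{r\omega^2/k}$. Thus $\operatorname{Var}Z\le\omega^2e^{rk}$ for $|\omega|<k$. By (2) and Minkowski's inequality, $Y_k$ has standard deviation at most $Ce^{-3rk}$.

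Moreover, $\sum_k\mathbb EY_k=\sigma(a)-\sigma(0)$, and $|\mathbb EY_k|\le Ce^{-4rk}$ for $k\ge2$. Since $\sigma$ is bounded, $|\mathbb EY_1|\le C$. Hence
$$U_l(x)=\sigma(0)+\operatorname{Re}Y_k/p_k$$
is unbiased and has second moment at most $C$.

Let $N_l$ count the point evaluations in $U_l(x)$. It is a sum of $2J$ independent copies of $N_{l-1}$. If $\mathbb Ee^{N_{l-1}/L}\le2$, then Jensen's inequality gives, for $s=c/\Lambda\le1$,
$$\mathbb Ee^{sN_l/L}\le\mathbb E4^{sJ}=\sum_kp_ke^{k\Lambda(4^s-1)}\le2 .$$
By induction, $\mathbb E\exp(cN_D/\lambda_1^{2D})\le2$.

Finally, draw $x\sim\nu$ and two independent copies $U,U'$ of $U_D(x)$. The loss
$$\hat\ell=(q\cdot U-g(x))(q\cdot U'-g(x))$$
is unbiased and has second moment at most $C$. The tree of points is oblivious. To truncate, return $0$ whenever it has more than $N$ points. By Cauchy–Schwarz, this changes the mean by at most $C\exp(-cN/\lambda_1^{2D})$. $\square$

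### A.4 Proof of Theorem 3.3

Draw independent points $x_j\sim\nu$ and $J\sim\text{Poisson}(N/2)$. Draw independent unit complex numbers $\zeta_j$ whose argument has density $(1+\cos t)/2\pi$. Then $\mathbb E\zeta=1/2$ and $\mathbb E\zeta^k=0$ for $k\ge2$. Put
$$\hat\mu=\frac4N\sum_{j\le J}\zeta_j\delta_{x_j}.$$
Return $\hat\ell=\operatorname{Re}\ell(\hat\mu)$ if $J\le N$ and all preactivations at these points lie in $|\operatorname{Im}z|\le r$. Otherwise return $0$. By (F1), $|\hat\ell|\le C$. We may assume that $N/\kappa$ exceeds a large constant.

In Steps 1 and 2, we replace $\Omega$ by a set of $M$ points. We assume there only that $|\Phi|^2\le\kappa$ and $\int\Phi\Phi^\top d\nu\preceq2I$. Let $\mathcal K$ be the compact set of complex measures such that
$$|\mu|(\Omega)\le5,\qquad\int\Phi\Phi^\top d|\mu|\preceq18I,\qquad|a^\mu_{l,c}(x)-a^\nu_{l,c}(x)|\le r$$
for all layers $l$, channels $c$ and points $x$.

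**Step 1: Sensitivity to one point.** Fix $\mu\in\mathcal K$ and a complex $w$ with $\kappa|w|$ smaller than a small constant. Put $\Delta_l(x,y)=a_l^{\mu+w\delta_y}(x)-a_l^\mu(x)$. We claim that this is well defined and that
$$|\Delta_l(x,y)|\le C\kappa|w|,\qquad\int|\Delta_{l,c}(x,y)|^2d\nu(y)\le C\kappa|w|^2. \tag{6}$$

Let $\|u\|=\max\{\|u\|_{L^2(|\mu|)},\kappa^{-1/2}\|u\|_\infty\}$. Let $[\Delta]$ be the least number such that, for all $y$ and all scalar $\psi$,
$$\|\Delta(\cdot,y)\|\le\sqrt\kappa\,[\Delta],\qquad\Big\|\int\Delta(\cdot,y)\psi(y)\,d\nu(y)\Big\|\le[\Delta]\,\|\psi\|_{L^2(\nu)}.$$
These imply $|\Delta(x,y)|\le\kappa[\Delta]$ and $\int|\Delta_c(x,y)|^2d\nu(y)\le\kappa[\Delta]^2$. So it suffices to show $[\Delta_l]\le C|w|$.

Write $\mathcal A_lu=\int k_lu\,d\mu+W_lu$. Then
$$\Delta_l(\cdot,y)=w\,k_l(\cdot,y)\,u_{l-1}^{\mu+w\delta_y}(y)+\mathcal A_l\big(u_{l-1}^{\mu+w\delta_y}-u_{l-1}^\mu\big).$$
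A function in the span of $\Phi$ has $\|\cdot\|$ at most $\sqrt{18}$ times its coefficient norm. By duality, taking coefficients has norm at most $\sqrt{18}$ on $L^2(|\mu|)$ and $\sqrt2$ on $L^2(\nu)$. Hence the first term has $[\cdot]\le C|w|$, and $\mathcal A_l$ increases $[\cdot]$ by a factor of at most $19b$.

For the activation, write $\sigma(a^\mu+\Delta)-\sigma(a^\mu)=\sigma'(a^\mu)\Delta+R$, where $|R_c|\le C|\Delta_c|^2$. The linear term has $[\cdot]\le C[\Delta]$, because its multiplier does not depend on $y$. For the remainder, $\|R(\cdot,y)\|\le C\kappa^{3/2}[\Delta]^2$. Cauchy–Schwarz in each channel also gives
$$\Big|\int R(x,y)\psi(y)\,d\nu(y)\Big|^2\le C\kappa[\Delta]^2\int|\Delta(x,y)|^2|\psi(y)|^2d\nu(y).$$
Integrating in $x$, or taking the supremum, shows that $[R]\le C\kappa[\Delta]^2$. Thus
$$[\Delta_l]\le C\big(|w|+[\Delta_{l-1}]+\kappa[\Delta_{l-1}]^2\big),\qquad \Delta_0=0 .$$
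Induction proves (6) and keeps all preactivations in $|\operatorname{Im}z|<2r$.

**Step 2: A martingale.** Let the points arrive at the times $t_j$ of a Poisson process of rate $N/2$ on $[0,1]$. Put
$$\mu_t=(1-t)\nu+\frac4N\sum_{t_j\le t}\zeta_j\delta_{x_j},\qquad \tau=1\wedge\inf\{t:\mu_t\notin\mathcal K\}.$$
Let $H$ be the loss or one preactivation. For $\mu\in\mathcal K$, Step 1 shows that $w\mapsto H(\mu+w\delta_y)$ is holomorphic near the disc $|w|\le4/N$. Its power series and the moments of $\zeta$ give
$$\tfrac N2\,\mathbb E_{y,\zeta}\big[H(\mu+4\zeta\delta_y/N)-H(\mu)\big]=H'(\mu)[\nu].$$
This cancels the drift from $(1-t)\nu$. So $H(\mu_{t\wedge\tau})$ is a bounded martingale, and in particular $\mathbb E\ell(\mu_\tau)=\ell(\nu)$.

We use three tail bounds.

- A real martingale with jumps at most $a$ and predictable variation at most $V$ increases by $s$ with probability at most $e^{-s^2/(2V+2as)}$ [20]. For a preactivation, (6) gives $a,V\le C\kappa/N$. So all deviations at time $\tau$ are less than $r$, except with probability $CMe^{-cN/\kappa}$.
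- Consider independent positive semidefinite $K\times K$ matrices of norm at most $\kappa$, whose sum has mean at most $sI$. The sum is at most $2sI$, except with probability $K(e/4)^{s/\kappa}$ [21]. With $s=2N$, this gives $\sum_{j\le N}\Phi(x_j)\Phi(x_j)^\top\preceq4NI$.
- We have $J\le N$, except with probability $(e/4)^{N/2}$.

When all three events hold, the first two conditions defining $\mathcal K$ hold at all times, and the third is strict at $\tau$. Right-continuity forces $\tau=1$, so $\hat\ell=\operatorname{Re}\ell(\mu_\tau)$. Both variables are always bounded by $C$. Therefore, for a constant $c_0$,
$$|\mathbb E\hat\ell-\ell(\nu)|\le C(M+\kappa)e^{-c_0N/\kappa}. \tag{7}$$

**Step 3: General domains.** Let $\nu_M$ be the empirical measure of $M$ independent points from $\nu$. Drawing $N$ points from $\nu_M$ differs from drawing them from $\nu$ by at most $N^2/M$ in total variation. By Chebyshev's inequality, $\int\Phi\Phi^\top d\nu_M\preceq2I$ except with probability $\kappa^2/M$.

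The errors $e_l=\mathbb E\|u_l^{\nu_M}-u_l^\nu\|_\infty$ satisfy $e_l\le C\kappa M^{-1/2}+C\kappa e_{l-1}$. Hence $\mathbb E|\ell(\nu_M)-\ell(\nu)|\le C\kappa^DM^{-1/2}$.

Apply (7) to $\nu_M$, with $M=\lceil e^{c_0N/(2\kappa)}\rceil$. The total gap is at most $C\kappa^{D+2}e^{-cN/\kappa}$. It is also at most $C$, so the inequality $\min\{1,s\}\le s^{1/(D+2)}$ finishes the proof. $\square$

### A.5 Proof of Theorem 3.4

(a) Each layer is bounded and Lipschitz on $L^2$. So $L_{\rm sr}(\mathcal G_\theta)$ is $C$-Lipschitz in $\theta$ for the maximum of the spectral norms. There are at most $CK$ parameters, and hence a $1/n$-net of size at most $e^{CK\log n}$.

At each net point, estimate the mean of $\hat\ell$ by the median of means of the $n$ training losses. For variance at most $R^2$ and $\log(1/\delta)\le cn$, this estimator has error at most $CR\sqrt{\log(1/\delta)/n}$ with probability $1-\delta$ [22]. Take a union bound over the net and return the point with the smallest estimate. If $K\log n>cn$, the claimed bound is trivial.

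(b) Use the construction of Appendix A.1, with $J=\lfloor\alpha\log n/(4\log C_1)\rfloor$. By (4), $\beta^2/2\ge m^2n^{-\alpha}$ for large $n$. By (5), $\|w\|_2\le1/(4n)$ if $c_\alpha$ is small.

Draw $p$ from $|\eta|$, and then $f=f_p$. Let $\hat p(f)$ be the atom of $\eta$ nearest to $\int\xi\,d\nu$. It equals $p$ with probability tending to $1$ as $M\to\infty$. Consider the two targets
$$\mathcal G_\pm(f)=\pm\operatorname{sign}\big(\eta(\{\hat p(f)\})\big)\,g_0 .$$
The joint laws of one label and $N$ signs under the two targets differ by at most $\|w\|_1+o(1)$ in total variation. So the two laws of the learner's output differ by at most $1/4+o(1)$.

For any operator, the average of its two risks is at least $\|g_0\|_2^2$. The network of Appendix A.1 with readout $\pm\beta e_1$ has risk at most $\|g_0\|_2^2-\beta^2+o(1)$ for $\mathcal G_\pm$. Thus, for large $M$, every operator has excess risk at least $\beta^2/2$ for one of the targets. For one target this happens with probability at least $3/8-o(1)\ge1/3$. $\square$

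### A.6 Proof of Theorem 3.5

By Theorems 3.1–3.3, it suffices to show that $m\ge cK^{-C}$, and that $\lambda_D^2$ and $\min\{\lambda_1^{2D},\kappa\}$ both have the stated order.

**Haar wavelets.** We may take $\Omega=[0,1)$ and $K=2^L$. Then $m\ge1/K$. At each point, $L+1$ basis functions are nonzero, each with $|\phi_i(x)|\,\|\phi_i\|_1=1$. Hence $\lambda_1\le L+1$.

Let $R_k=[2^{-k-1},2^{-k})$, and let $S$ be the union of the $R_k$ with $k\le L$ odd. Let $T$ project onto the Haar wavelets with support $[0,2^{-j})$, for $j<L$ even. Suppose $u\ge0$ is supported on $S$ and equals $u_k$ on $R_k$. The $j$th term of $Tu$ is then at least $u_{j+1}/4$ on $[0,2^{-j-1})$. So, for odd $k\le L$,
$$Tu\ge\tfrac14\sum_{i\le k,\ i\text{ odd}}u_i\quad\text{on }R_k .$$
Iterating $1_ST$ from $u=1_S$ gives $\lambda_D\ge(L/2)^D/(4^DD!)$.

**A general lower bound.** Suppose $\sum_j\pm Q_j\in\mathcal T$ for all choices of signs, and let $Q_j(x,y)$ denote the kernels. Khintchine's inequality, followed by Minkowski's inequality, gives
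$$\lambda_1^2\ge c\sum_j\|Q_j(x,\cdot)\|_1^2\qquad\text{for every }x. \tag{8}$$
In each remaining case this yields $\lambda_1^2\ge c\kappa$, which suffices.

**Fourier and Legendre bases.** Let $Q_j$ project onto $\phi_j$. Both bases have $\|\phi_j\|_1\ge c$, so (8) gives $\lambda_1^2\ge c\kappa$. For Legendre polynomials, the $L^1$ bound is the case $a=1/2$ of Darboux's formula [23, Theorem 8.21.8]:
$$C_j^{a}(\cos t)=c_a\,j^{a-1}(\sin t)^{-a}\big(\cos((j+a)t-a\pi/2)+O(1/j)\big), \tag{9}$$
uniformly on compact subsets of $(0,\pi)$. The value of $\kappa$ is $K$ for the Fourier basis. For the Legendre basis it is $K^2$, attained at a corner.

**Polynomials on the ball.** Let the maximal degree be $L$, so that $K\asymp L^d$. Let $Q_j$ project onto the orthogonal polynomials of degree $j$. By [24], $Q_j(x,y)$ is an average of
$$(1+2j/d)\,C_j^{d/2}\Big(x\cdot y+t\sqrt{1-|x|^2}\sqrt{1-|y|^2}\Big)$$
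over $t\in[-1,1]$. Since $|C_j^{d/2}|\le C_j^{d/2}(1)\asymp j^{d-1}$ on $[-1,1]$, we get $\kappa\le CL^{d+1}$. For $|x|=1$, (9) gives $\|Q_j(x,\cdot)\|_1\ge cj^{d/2}$. By (8), $\lambda_1^2\ge cL^{d+1}$.

For the Fourier and both polynomial bases of degree $L$, the Bernstein and Markov inequalities give $\|\nabla A\|_\infty\le CL^2\|A\|_\infty$ on the span. Hence $m\ge cL^{-2d}$.

**Dirichlet eigenfunctions.** Let $L^2$ be the $K$th eigenvalue, so that $L^d\asymp K$ by Weyl's law. The Dirichlet heat kernel is bounded by the Euclidean one. The sum of $\phi_i(x)^2$ over eigenvalues at most $s^2$ is therefore at most $Cs^d$. In particular $\kappa\le CK$.

Fix a ball $B(x,\delta)$ compactly contained in $\Omega$. Let $\chi$ be a real even Schwartz function whose Fourier transform is supported in $(-\delta,\delta)$ and equals $1$ on $[-\delta/2,\delta/2]$. For integers $1\le j\le L/2$, put
$$Q_j=\chi(\sqrt{-\Delta}-j)+\chi(\sqrt{-\Delta}+j).$$
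By finite propagation speed for the wave equation, $Q_j(x,\cdot)$ is the Euclidean kernel, up to the normalization of volume. For $\rho=|x-y|\in[\delta/4,\delta/2]$, the Bessel asymptotics give
$$Q_j(x,y)=c\,(j/\rho)^{(d-1)/2}\big(\cos(j\rho-(d-1)\pi/4)+O(1/j)\big).$$
So $\|Q_j(x,\cdot)\|_1\ge cj^{(d-1)/2}$ for large $j$.

The multiplier of $\sum_j\pm Q_j$ is bounded by $C$. Discarding the modes beyond $K$ changes its kernel by $O(1)$, by the decay of $\chi$ and the bound $Cs^d$ above. The argument for (8) therefore gives $\lambda_1\ge cL^{d/2}-C$. Together with $\lambda_1\ge1$, this yields $\lambda_1^2\ge cK$.

Finally, let $A$ lie in the span with $\sup A=\|A\|_\infty=1$. Then $\|\Delta A\|_\infty\le\sqrt\kappa L^2$. For a bounded open set $E$ and $u\in H_0^1(E)$, one has $\|u\|_\infty\le C|E|^{2/d}\|\Delta u\|_{L^\infty(E)}$ [25]. Applying this to $u=A-2/3$ on $E=\{A>2/3\}$ gives $m\ge cK^{-C}$. $\square$
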